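\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tauh}{\hat{\tau}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\cost}{cost}

\title{Randomization Inference with Intersection Theorems:\\
The Shortest Hoeffding-Type Intervals in Stratified Experiments}
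\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoeffding-type confidence intervals for the sample average treatment effect are centred at the Horvitz-Thompson estimator, have a length that is fixed in advance, and are valid for all bounded outcomes. We ask whether binary outcomes are exactly the hardest case for such intervals. For balanced stratified experiments with a common stratum size the answer is yes, at every sample size and confidence level. The worst-case tail is that of a sum of hypergeometric variables, which gives the shortest possible interval. The answer is the same when, apart from pairs, two stratum sizes occur. For arbitrary sizes we obtain an interval within $\mathcal{O}(1/n)$ of the shortest. The main technical result is a complete intersection theorem for products of middle layers of the Boolean lattice. Its two extreme cases, matched pairs and complete randomization, are Katona's theorem and the middle-layer case of the Ahlswede-Khachatrian theorem.
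\end{abstract}

\section{Introduction}

Many experiments divide their units into blocks or strata and treat exactly half of each. Matched pairs, the permuted blocks of clinical trials, and complete randomization with equal arms are all of this form. In a design-based analysis the potential outcomes are fixed, and the target is the sample average treatment effect (SATE)
\[
\tau_n=\frac1n\sum_{i=1}^n\big(Y_i(1)-Y_i(0)\big).
\]
In these designs the Horvitz-Thompson (HT) estimator $\tauh_n$ is the difference between the two group means.

If the outcomes lie in a known interval $[a,b]$, concentration inequalities yield confidence intervals with finite-sample coverage. For strata of common size $2k$, the Hoeffding intervals of \citet[Props.~3.7, 4.1 and 4.6]{freidling} are
\begin{equation}\label{eq:hoeffding}
\left[\tauh_n\pm(b-a)\sqrt{\frac{2k-1}{2k-H_{2k}}\cdot\frac{2\log(2/\alpha)}{n}}\,\right],
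\qquad H_{2k}=\sum_{i=1}^{2k}\frac1i .
\end{equation}
We call an interval \emph{Hoeffding-type} if, like \eqref{eq:hoeffding}, it is centred at $\tauh_n$ and its length does not depend on the data. Its precision can be guaranteed before the experiment is run.

To judge his interval for complete randomization, Freidling plots it against the exact interval of \citet{liding} for binary outcomes, and a gap remains. This suggests a question. Is any part of such a gap the price of allowing outcomes in the interior of $[a,b]$? Or is a Hoeffding-type interval that is valid for binary outcomes automatically valid for all bounded outcomes? Variances and moment generating functions of $\tauh_n-\tau_n$ are convex in the outcomes, so they are maximized by binary populations. Tail probabilities are not convex, and this argument does not apply to them.

In this article we approach the question through extremal set theory. Two assignments that both lead to a large overestimate must have many treated units in common. It is therefore enough to find the largest family of assignments in which any two share at least $t$ treated units. We solve this problem for every $t$ whenever at most two stratum sizes larger than two occur. The extremal families are tail events of binary populations. Hence binary outcomes are exactly least favourable, and the shortest Hoeffding-type interval can be read off a convolution of hypergeometric distributions. At the $95\%$ level and for large $n$, the interval \eqref{eq:hoeffding} is $39\%$ longer than necessary under complete randomization and $50\%$ longer for blocks of four. With more stratum sizes we do not obtain the exact optimum, but we come within $\mathcal{O}(1/n)$ of it.

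\subsection{Related Work}

The intervals \eqref{eq:hoeffding} rest on Hoeffding's inequality and on an inequality of \citet{barber}, which has since been sharpened by \citet{leekim}. \citet{sandoval} obtain the right dependence on the treatment probability. All of these are bounds on moment generating functions. Comparisons based on other convex functions, as in \citet{bentkus}, are tighter but still lose a constant factor in the tail probability. For binary outcomes, exact intervals are given by \citet{rigdon}, \citet{liding} and \citet{zhang}, and for stratified designs by \citet{lispertus}. \citet{sudijonoFRT} prove that Fisher's randomization test is valid under the weak null in several balanced designs, again for binary outcomes. \citet{hull} and \citet{sudijonoMinimax} study minimax point estimation with bounded outcomes.

The link between exact tail bounds and intersecting families is known for independent symmetric summands from \citet{djs}, whose result covers matched pairs. The largest $t$-intersecting families were determined by \citet{katona} in the power set and by \citet{ak} in a single layer; the middle layer includes the $4m$-conjecture of \citet{ekr}. In a product of layers, \citet{frankl96} treats $t=1$, and \citet{yao} treat general $t$ when the ground sets are large compared with the layers, which excludes middle layers. \citet{aak} solve a different problem, in which the required intersection must occur within one factor. To our knowledge, Theorem~\ref{thm:main} is new for $t\ge2$ as soon as there are several strata that are not all pairs.

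Our proof borrows several ideas. We use shifting \citep{ekr,frankl87}. Removing the last relevant coordinate by averaging over an omitted element comes from the generating-set method of \citet{ak}, and our replacement rules are modelled on the extreme intersecting families of \citet{efk}. The passage to vertex isoperimetry is in the tradition of \citet{harper} and \citet{bl}. We also use a lattice form of the fact that convolution with a log-concave law preserves the dispersive order \citep{lewis}.

\subsection{Organization of the Article}

Section~\ref{sec:setting} fixes the design and notation. Section~\ref{sec:ineq} states the intersection theorem and derives the exact concentration inequality. Section~\ref{sec:ci} gives the confidence intervals and compares them with \eqref{eq:hoeffding}. Section~\ref{sec:discussion} describes what remains open. The intersection theorem is proved in the appendix.

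\section{Setting}\label{sec:setting}

There are $J$ strata. Stratum $j\in[J]:=\{1,\dots,J\}$ has $2k_j\ge2$ units, and $n=\sum_j2k_j$. Unit $i$ of stratum $j$ has fixed potential outcomes $Y_{ji}(0),Y_{ji}(1)$ and treatment indicator $Z_{ji}$. We write $\eps_{ji}:=2Z_{ji}-1$ and identify an assignment with its set of treated units.

\begin{assumption}[Balanced Design]\label{ass:design}
Independently across strata, a uniformly random set of $k_j$ units of stratum $j$ is treated.
\end{assumption}

\begin{assumption}[Bounded Outcomes]\label{ass:bounded}
All potential outcomes lie in $[a,b]$, where $a<b$.
\end{assumption}

Both assumptions hold throughout. Since the signs $\eps_{ji}$ sum to zero,
\begin{equation}\label{eq:linear}
\tauh_n-\tau_n=\frac{2(b-a)}{n}\,S,\qquad S:=\sum_{j,i}w_{ji}\eps_{ji},\qquad
w_{ji}:=\frac{Y_{ji}(0)+Y_{ji}(1)-2a}{2(b-a)}\in[0,1].
\end{equation}
The law of $S$ is symmetric. Define the centred hypergeometric variables
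\[
M_j:=\sum_{i=1}^{k_j}\eps_{ji},\qquad M_j':=\sum_{i=1}^{k_j-1}\eps_{ji},
\]
and, for $I\subseteq[J]$, put
\[
M^I:=\sum_{j\notin I}M_j+\sum_{j\in I}M'_j,\qquad M:=M^{\emptyset},\qquad
\sigma^2:=\var(M)=\sum_{j=1}^J\frac{k_j^2}{2k_j-1}.
\]
Each $M^I$ is the statistic $S$ of a binary population without treatment effects: both potential outcomes equal $b$ for the units that appear in the sum, and $a$ for the others. Note that $M^I\equiv n/2-|I|$ modulo $2$. We write $W_L$ for a sum of $L$ fair signs that are independent of each other and of the assignment.

Let $I_0\subseteq[J]$ contain one stratum of each occurring size larger than two. If all strata are pairs, let $I_0$ consist of any one of them. Put $C:=|I_0|$. Thus $C=1$ for a common stratum size, and $C=2$ for blocks of sizes $2$, $4$ and $6$.

\section{Intersection and Concentration Inequalities}\label{sec:ineq}

\subsection{Intersection Theorems}

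Let $t\ge1$ be an integer. A family $\cF$ of sets is \emph{$t$-intersecting} if $|A\cap B|\ge t$ for all $A,B\in\cF$, including $A=B$. We first recall the classical result for the power set.

\begin{theorem}[\citealp{katona}]\label{thm:katona}
A $t$-intersecting family of subsets of $[L]$ has uniform measure at most $\PR(W_{L'}\ge t)$, where $L'\in\{L-1,L\}$ has the parity of $t$.
\end{theorem}

Let $\kappa_t$ be the largest probability of a $t$-intersecting family of assignments under Assumption~\ref{ass:design}. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $t\ge1$.
\begin{enumerate}
\item[(i)] If $C\le2$, then
\[
\kappa_t=\max\big\{\PR(M^I\ge t)\colon I\subseteq I_0,\ |I|\equiv n/2-t \pmod 2\big\}.
\]
In particular, if $C=1$, then $\kappa_t=\PR(M\ge t)$ when $t\equiv n/2 \pmod 2$, and $\kappa_t=\PR(M^{I_0}\ge t)$ otherwise.
\item[(ii)] For any $C$,
\[
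\kappa_t\le\bar\kappa_t:=\PR(M+W_{C'}\ge t),
\]
where $C'\in\{C-1,C\}$ has the parity of $n/2-t$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
First, Lemma~\ref{lem:stratum} shows that an extremal family can be taken to depend on stratum $j$ only through $\xi_j=(M_j+M_j')/2$, whatever the other strata are. The idea is to simulate the assignment of the last relevant unit from the earlier ones, by a random rule that has the correct conditional law and preserves the intersection property. Each stratum thereby becomes a weighted chain.

Second, Lemma~\ref{lem:iso} is an isoperimetric inequality for the product of two chains. It leaves two competitors, in which $\xi_j$ is replaced by $M_j$ or by $M_j'$.

Third, Lemmas~\ref{lem:compare} and~\ref{lem:transfer} show that $M_j$ is always the better choice when the two strata have the same size. Randomized rounding then merges all strata of one size into a single chain (Lemma~\ref{lem:merge}). Appendix~\ref{app:final} deals with the remaining $C$ chains.
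\end{proof}

When all strata are pairs, part (i) is Theorem~\ref{thm:katona}. When $J=1$, it is the theorem of \citet{ak} for $k$-subsets of $[2k]$. Neither result is used in the proof of part (i).

\begin{remark}
For $C=2$ the maximum cannot be dropped. Take one stratum of size $6$ and one of size $4$. At $t=2$, putting the smaller stratum into $I$ gives $11/40$ and putting the larger one into $I$ gives $4/15$. At $t=4$ the values are $1/40$ and $1/30$, in the opposite order.
\end{remark}

\subsection{The Worst-Case Tail of the HT Estimator}

\begin{theorem}\label{thm:tail}
For every real $x\ge0$ and all potential outcomes,
\[
\PR\left(|\tauh_n-\tau_n|>\frac{2(b-a)}{n}\,x\right)\le2\kappa_{\lfloor x\rfloor+1}.
\]
If $C\le2$, then for each $x$ equality holds for a population with $Y_{ji}(0)=Y_{ji}(1)\in\{a,b\}$.
\end{theorem}

\begin{proof}
Let $t=\lfloor x\rfloor+1$, and let $A$ and $B$ be assignments with $S>x$. A unit contributes $2w_{ji}$ to $S(A)+S(B)$ if it is treated in both, and at most $0$ otherwise. Hence
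\[
2(t-1)<S(A)+S(B)\le2|A\cap B|.
\]
So $\{S>x\}$ is $t$-intersecting, and the inequality follows from \eqref{eq:linear} and symmetry. If $C\le2$, take $S=M^I$ for a maximizer $I$ in Theorem~\ref{thm:main}(i). Then $\PR(S>x)=\PR(M^I\ge t)=\kappa_t$.
\end{proof}

\section{Confidence Intervals}\label{sec:ci}

\subsection{The Shortest Hoeffding-Type Interval}

Inverting Theorem~\ref{thm:tail} gives the following result.

\begin{proposition}\label{prop:exact}
Suppose $C\le2$ and let $\alpha\in(0,1)$. Let $r_\alpha$ be the smallest integer $r\ge0$ with $2\kappa_{r+1}\le\alpha$. Then
\[
\left[\tauh_n\pm\frac{2(b-a)}{n}\,r_\alpha\right]
\]
is a $1-\alpha$ confidence interval for $\tau_n$. Every shorter Hoeffding-type interval has coverage below $1-\alpha$ for some binary population.
\end{proposition}

\begin{proof}
Validity is Theorem~\ref{thm:tail} with $x=r_\alpha$. If $0\le x<r_\alpha$, then $2\kappa_{\lfloor x\rfloor+1}>\alpha$, and this non-coverage probability is attained.
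\end{proof}

Computing $r_\alpha$ only requires convolving hypergeometric distributions. Table~\ref{tab:ex} gives an example. For blocks of four, the coefficients of $(1+4z+z^2)^6$ give $\kappa_6=1671/6^6$, and those of $3(1+z)(1+4z+z^2)^5$ give $\kappa_7=621/6^6$.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\hline
Stratum size & 2 & 4 & 6 & 24\\
\hline
$r_\alpha$ & 7 & 6 & 6 & 5\\
Worst-case non-coverage at radius $r_\alpha$ & 0.039 & 0.027 & 0.019 & 0.039\\
Worst-case non-coverage just below $r_\alpha$ & 0.065 & 0.072 & 0.056 & 0.100\\
Half-length, Proposition~\ref{prop:exact} & 0.583 & 0.500 & 0.500 & 0.417\\
Half-length, interval \eqref{eq:hoeffding} & 0.784 & 0.694 & 0.658 & 0.591\\
\hline
\end{tabular}
\caption{Hoeffding-type intervals for $n=24$, $\alpha=0.05$ and $[a,b]=[0,1]$.}
\label{tab:ex}
\end{table}

\subsection{Arbitrary Stratum Sizes}

Part (ii) of Theorem~\ref{thm:main} adds at most one fair sign per distinct stratum size, however many strata there are. This has little effect on the length.

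\begin{proposition}\label{prop:general}
Let $\alpha\in(0,1)$, and let $\bar r_\alpha$ be the smallest integer $r\ge0$ with $2\bar\kappa_{r+1}\le\alpha$. Then $[\tauh_n\pm2(b-a)\bar r_\alpha/n]$ is a $1-\alpha$ confidence interval for $\tau_n$. Its half-length and that of the shortest valid Hoeffding-type interval both equal
\[
\frac{2(b-a)}{n}\Big(\Phi^{-1}(1-\alpha/2)\,\sigma+\mathcal{O}(1)\Big),
\]
where the implied constant depends only on $\alpha$.
\end{proposition}

\begin{proof}
Validity follows from Theorems~\ref{thm:main}(ii) and~\ref{thm:tail}. On the scale of $S$, the shortest valid radius lies between the $(1-\alpha)$-quantile of $|M|$ and $\bar r_\alpha$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables \citep{vm}. By the Berry-Esseen theorem, $M$ and $M+W_{C'}$ are therefore within Kolmogorov distance $\mathcal{O}(1/\sigma)$ of centred normal laws with variances $\sigma^2$ and $\sigma^2+C'$. Since $\sigma^2\ge n/4$ and $C\le\sqrt n$, we have $\sqrt{\sigma^2+C}-\sigma\le1$. This proves the claim when $\sigma$ exceeds a constant depending on $\alpha$. Otherwise $n$ is bounded, and so are both radii.
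\end{proof}

For a common stratum size $2k$, the length of \eqref{eq:hoeffding} divided by the optimal length is thus asymptotic to
\[
\frac{\sqrt{2\log(2/\alpha)}}{\Phi^{-1}(1-\alpha/2)}\cdot\frac{2k-1}{\sqrt{2k(2k-H_{2k})}} .
\]
At $\alpha=0.05$ this is about $1.39$ for pairs and for large strata, and $1.50$ for blocks of four. A sharper sub-Gaussian constant cannot remove the first factor, because a variance proxy for $M$ is at least $\sigma^2$.

\section{Discussion}\label{sec:discussion}

In the most common balanced designs, a Hoeffding-type interval that is valid for binary outcomes is valid for all bounded outcomes. The optimality statement concerns intervals of fixed length around the HT estimator. Intervals that estimate the variance can be shorter when the outcomes are concentrated.

We conjecture that $\kappa_t=\max_{I\subseteq[J]}\PR(M^I\ge t)$ for arbitrary stratum sizes, but we have not proved this for $C\ge3$. The obstacle is visible in the remark after Theorem~\ref{thm:main}: for unequal sizes the best binary population changes with $t$, so our merging step is no longer lossless. With unequal arms, pairwise intersections no longer capture large errors of the estimator efficiently, and a different combinatorial condition seems to be needed.

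\appendix

\section{Intersection Spaces and Chains}\label{app:prelim}

An \emph{intersection space} is a finite probability space $\mathcal X$ with a symmetric function $\iota\colon\mathcal X^2\to\{0,1,2,\dots\}$. A subset is $t$-intersecting if $\iota(x,y)\ge t$ for all of its elements $x,y$, and $\kappa_t(\mathcal X)$ is the largest probability of such a subset. In a product of spaces, the measures are multiplied and the functions $\iota$ are added. We write
\[
\mathcal X\preceq\mathcal Y\quad\text{if}\quad
\kappa_t(\mathcal X\times\cR)\le\kappa_t(\mathcal Y\times\cR)
\ \text{ for all $t\ge1$ and all intersection spaces $\cR$}.
\]
This relation is transitive and is preserved under products. A stratum of size $2k$ is the space $\Omega_k$ of $k$-subsets of $[2k]$, with the uniform measure and $\iota(A,B)=|A\cap B|$. Thus $\kappa_t=\kappa_t(\prod_j\Omega_{k_j})$.

A \emph{chain} is a symmetric random variable $\xi$ whose support is $(\Z+\frac12)\cap[-\ell,\ell]$ for an integer $\ell\ge1$. We regard it as an intersection space with
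\[
\iota(x,y)=\big\lceil(x+y)/2\big\rceil_+ .
\]
Its \emph{smoothed tail} is $G_\xi(u):=\PR(\xi+U>u)$, where $U$ is independent and uniform on $(-\frac12,\frac12)$. This function is linear between consecutive integers, is strictly decreasing on $[-\ell,\ell]$, and satisfies $G_\xi(-u)=1-G_\xi(u)$. The two \emph{roundings} of $\xi$ are the nearest even integer and the nearest odd integer.

A density $q$ is \emph{regular} if its support is an interval of length at least $2$ on which $q(y-2)/q(y)$ is nondecreasing. If $G$ is its tail function, its \emph{profile} $\beta\colon[0,1]\to[0,1]$ is defined by $\beta(G(u))=G(u-2)$ for $0<G(u)<1$, and by continuity at the endpoints. The slope of $\beta$ at $G(u)$ is $q(u-2)/q(u)$. Hence $\beta$ and its iterates $\beta^r$ are concave and nondecreasing. Also $\beta(v)\ge v$, and $\beta(G(u))\ge G(u-2)$ for all real $u$.

A chain $\xi$ is regular if the density of $\xi+U$ is regular, and we then write $\beta_\xi$ for the profile. A random variable is \emph{lattice log-concave} if it has a log-concave mass function, without gaps in its support, on $2\Z$ or on $2\Z+1$. Independent sums of such variables are again lattice log-concave.

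\begin{lemma}\label{lem:regular}
Let $q$ be a regular density and $(\pi_j)_{j\in\Z}$ a log-concave mass function without gaps. Then $s(y)=\sum_j\pi_jq(y-2j)$ is regular.
\end{lemma}

\begin{proof}
For $y<y'$, the difference $s(y)s(y'-2)-s(y')s(y-2)$ equals
\[
\sum_{i<j}(\pi_i\pi_{j-1}-\pi_j\pi_{i-1})\big(q(y-2i)q(y'-2j)-q(y-2j)q(y'-2i)\big).
\]
The first factor is nonnegative by log-concavity and the second by regularity.
\end{proof}

For $A\in\Omega_k$, let $\eps_i=1$ if $i\in A$ and $\eps_i=-1$ otherwise, and put $h_A(m)=\sum_{i\le m}\eps_i$. For uniform $A$ define
\[
\xi^{(k)}:=\tfrac12\big(h_A(k-1)+h_A(k)\big).
\]
This is a chain. Its roundings $h_A(k)$ and $h_A(k-1)$ are the variables $M_j$ and $M'_j$ of the stratum, and both are lattice log-concave. For $i=0,\dots,k-1$, the chain takes the values $k-\frac12-2i$ and $k-\frac32-2i$ with probabilities proportional to
\begin{equation}\label{eq:weights}
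\sU_i=\binom ki\binom{k-1}i\qquad\text{and}\qquad\sV_i=\binom k{i+1}\binom{k-1}i .
\end{equation}
The consecutive ratios $\sV_i/\sU_i=(k-i)/(i+1)$ and $\sU_{i+1}/\sV_i=(k-1-i)/(i+1)$ form a nonincreasing sequence. So the weights are log-concave, and $\xi^{(k)}$ is regular.

\section{Reduction of a Stratum to a Chain}

\begin{lemma}\label{lem:stratum}
$\Omega_k\preceq\xi^{(k)}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Fix $\cR$ and $t$, and let $\kappa=\kappa_t(\Omega_k\times\cR)$. For $A,B\in\Omega_k$ put $g=(h_A+h_B)/2$. This integer-valued path steps up on $A\cap B$, steps down outside $A\cup B$, and is flat elsewhere. Therefore
\[
\iota_{l,s}(A,B):=\max\{0,g(l),g(l+1),\dots,g(s)\}\le|A\cap B|.
\]
Call the window $[l,s]$ \emph{good} if some $\cF\subseteq\Omega_k\times\cR$ of probability $\kappa$ is $t$-intersecting with $\iota_{l,s}$ in place of $|A\cap B|$.

\emph{Step 1: $[0,2k]$ is good.} Take an extremal family, and apply the usual left shifts simultaneously to all of its sections $\cF_\rho$, $\rho\in\cR$. Shifting preserves sizes, and it preserves any lower bound on intersections between two families \citep{frankl87}. So we may assume that each section is closed under replacing an element by a smaller one.

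Suppose that $A\in\cF_\rho$ and $B\in\cF_{\rho'}$ satisfy $\max g<t':=t-\iota(\rho,\rho')$, and choose such a pair with $|A\cap B|$ minimal. The path $g$ has at least $t'$ up-steps. Hence it has a down-step $i$ and a later up-step $j$ with only flat steps in between. Replacing $j$ by $i$ in $A$ leaves $\max g$ unchanged and decreases $|A\cap B|$, a contradiction.

\emph{Step 2: if $[l,s]$ is good, $s\ge k+1$ and $l\le s-2$, then $[l,s-1]$ is good.} Let $\cF$ be a witness for $[l,s]$. After enlarging it, which cannot increase its probability, we may assume that membership depends only on $(\eps_1,\dots,\eps_s,\rho)$. Put $u=h_A(s-1)$ and $L=2k-s+1$. Then $|u|\le L\le s-1$ and
\begin{equation}\label{eq:cond}
\PR(\eps_s=1\mid\eps_1,\dots,\eps_{s-1})=\tfrac12(1-u/L).
\end{equation}
For $i\in[s-1]$ and $D\in[L]$ define
\[
\hat\eps:=\begin{cases}-\eps_i,&|u|<D,\\-\operatorname{sign}(u),&|u|\ge D.\end{cases}
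\]
The sequence $(\eps_1,\dots,\eps_{s-1},\hat\eps)$ is always the beginning of an element of $\Omega_k$. Let $\cF_{i,D}$ consist of all $(A,\rho)$ for which $(\eps_1,\dots,\eps_{s-1},\hat\eps,\rho)$ satisfies the membership rule of $\cF$.

We claim that $\cF_{i,D}$ is $t$-intersecting. For two of its members, the property of $\cF$ holds with $g(s)$ replaced by $\hat g=g(s-1)+(\hat\eps_A+\hat\eps_B)/2$. So it suffices to show $\hat g\le|A\cap B|$. We have $\hat g\le g(s-1)$ unless $\hat\eps_A=\hat\eps_B=1$, and then one of two cases occurs.
\begin{itemize}
\item Both sets have $|u|<D$. Then $i$ is a down-step of $g$, so $|A\cap B|\ge g(s-1)+1=\hat g$. If $i=s-1$, then moreover $\hat g=g(s-2)$.
\item One set has $u\le-D$ and the other has $u<D$. Then $g(s-1)\le-1$ and $\hat g\le0$.
\end{itemize}
This proves the claim. It also shows that $\cF_{s-1,D}$ is $t$-intersecting with respect to $\iota_{l,s-1}$.

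Now choose $i$ uniformly and, independently, $D\in[L]$ with
\[
\PR(D>v)=\frac{1-v/L}{1-v/(s-1)},\qquad v=0,\dots,L-1 .
\]
The right-hand side is nonincreasing because $L\le s-1$. Given the first $s-1$ signs, and if $u\ge0$,
\[
\PR(\hat\eps=1)=\PR(D>u)\cdot\tfrac12\Big(1-\frac u{s-1}\Big)=\tfrac12(1-u/L).
\]
The case $u\le0$ is symmetric. By \eqref{eq:cond}, the probability of $\cF_{i,D}$ has mean $\kappa$. It never exceeds $\kappa$, so it equals $\kappa$ for every pair $(i,D)$ that can occur. Taking $i=s-1$ completes the step.

\emph{Step 3.} By Steps 1 and 2, $[0,k]$ is good. The bijection $(\eps_1,\dots,\eps_{2k})\mapsto(-\eps_{2k},\dots,-\eps_1)$ of $\Omega_k$ turns $h(m)$ into $h(2k-m)$, so $[k,2k]$ is good. Step 2 then shows that $[k,k+1]$ is good, and the same bijection shows that $[k-1,k]$ is good. Since $g(k-1)$ and $g(k)$ are integers that differ by at most one,
\[
\iota_{k-1,k}(A,B)=\big\lceil\big(\xi^{(k)}(A)+\xi^{(k)}(B)\big)/2\big\rceil_+ .
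\]
The image in $\xi^{(k)}\times\cR$ of a witness for $[k-1,k]$ is therefore $t$-intersecting, and it has probability at least $\kappa$.
\end{proof}

\section{Isoperimetry in a Product of Two Chains}

Let $\xi$ and $\eta$ be independent chains with joint law $\mu$. An \emph{up-set} in $\xi\times\eta$ is a set that is closed under increasing either coordinate. For an up-set $A$ and an integer $r\ge0$, let
\[
A^{(r)}:=\{z\colon\iota(z',-z)\le r\text{ for some }z'\in A\}.
\]
This is the up-set reached from $A$ by $r$ moves, each of which lowers one coordinate by at most $2$. By definition,
\begin{equation}\label{eq:disjoint}
\iota(z,z')\ge r+1\ \text{ for all }z\in A,\ z'\in B
\quad\Longrightarrow\quad\mu(A^{(r)})+\mu(B)\le1,
\end{equation}
because $A^{(r)}$ is then disjoint from $-B$.

\begin{lemma}\label{lem:iso}
Let $\xi$ and $\eta$ be regular, let $A$ be an up-set with $0<\mu(A)<1$, and let $r\ge0$. Then there are a rounding $[\xi]$ of $\xi$ and $c\in\R$ such that
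\[
\mu(A)=G_{[\xi]+\eta}(c)\qquad\text{and}\qquad\mu(A^{(r)})\ge G_{[\xi]+\eta}(c-2r).
\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial, so let $r\ge1$. Write $p$ for the mass function of $\xi$, and call its support points \emph{sites}.

\emph{A continuous problem.} For $\delta\in(0,1)$, let $\Lambda$ be independent with $\PR(\Lambda=2j)\propto\delta^{|j|}$. By Lemma~\ref{lem:regular}, $\eta+U+\Lambda$ has a regular density, and this density is positive everywhere. Let $G$ be its tail and $\beta$ its profile, which is an increasing bijection of $[0,1]$. Consider nondecreasing vectors $v=(v_x)$ indexed by the sites, with entries in $[0,1]$, and extend them constantly beyond the largest site. Put
\[
\mass(v)=\sum_xp(x)v_x,\qquad
\cost(v)=\sum_xp(x)\max_{0\le i\le r}\beta^{r-i}(v_{x+2i}).
\]
We shall show that, whenever $0<\mass(v)<1$, there are a rounding and a number $c$ with
\begin{equation}\label{eq:cont}
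\mass(v)=\E\,G(c-[\xi]),\qquad\cost(v)\ge\E\,G(c-2r-[\xi]).
\end{equation}

This implies the lemma. Write $A=\{(x,y)\colon y>g(x)\}$ with $g$ nonincreasing, where $g(x)$ is an integer for a nonempty section and $+\infty$ for an empty one. Take $v_x=G(g(x))$. As $\delta\to0$, the mass tends to $\mu(A)$ and the cost tends to $\mu(A^{(r)})$. Moreover, $G\to G_\eta$ uniformly and $c$ stays bounded, so we can pass to a subsequential limit.

\emph{Step 1: removing steep jumps.} The admissible vectors with the same mass and no larger cost form a compact set. Replace $v$ by one that minimizes $\sum_xp(x)v_x^2$. We claim that
\begin{equation}\label{eq:lip}
v_{x+2}\le\beta(v_x)\qquad\text{for every site }x.
\end{equation}
Suppose this fails at $x$. Let $x'$ be the last site with $v_{x'}=v_x$ and $x''$ the first site with $v_{x''}=v_{x+2}$. Then $x'<x''\le x'+2$ and $v_{x''}>\beta(v_{x'})$. Raise $v_{x'}$ by $\epsilon/p(x')$ and lower $v_{x''}$ by $\epsilon/p(x'')$. For small $\epsilon>0$ this preserves monotonicity and mass, and it decreases $\sum p(x)v_x^2$. It remains to check that the cost does not increase.

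For $i<r$, the entry $\beta^{r-i}(v_{x'})$ in the maximum at site $x'-2i$ is dominated by the next entry $\beta^{r-i-1}(v_{x'+2})$, before and after the move. So only the term at $x'-2r$ can increase, and by at most $\epsilon\,p(x'-2r)/p(x')$. For small $\epsilon$, it can do so only if $x'-2r$ is a site and $v_{x'}\ge\beta^i(v_{x'-2i})$ for $0\le i\le r$. In that case, for $1\le i\le r$,
\[
v_{x''}>\beta(v_{x'})\ge\beta^i(v_{x'+2-2i})\ge\beta^i(v_{x''-2i}).
\]
The term at $x''-2r$ then decreases by $\epsilon\,p(x''-2r)/p(x'')$, which is at least as large because $\xi$ is regular. This contradiction proves \eqref{eq:lip}.

By \eqref{eq:lip}, $\cost(v)=\sum_xp(x)\beta^r(v_x)$. Also, if one entry of $v$ were $0$ or $1$, then all would be. So $g(x):=G^{-1}(v_x)$ is finite and nonincreasing, and it drops by at most $2$ between sites at distance at most $2$.

\emph{Step 2: removing flat parts.} Call $\tilde g$ \emph{saturated} if
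\[
\tilde g(x)=c_\pm-x\quad\text{for }x\in\pm\tfrac12+2\Z,\qquad\text{where }|c_+-c_-|\le1 .
\]
The vector $\tilde v=G(\tilde g)$ is then nondecreasing and satisfies \eqref{eq:lip}. For adjacent sites $x,x+1$, let $g_x$ be the saturated function that agrees with $g$ at both. Then $g_x\ge g$ to the left of these sites and $g_x\le g$ to the right. In particular, the first $g_x$ lies below $g$ everywhere and the last lies above $g$ everywhere.

A convex combination of $g_{x-1}$ and $g_x$ is saturated and agrees with $g$ at $x$. By continuity we therefore find a saturated $\tilde g$ with $\mass(\tilde v)=\mass(v)$, and a site $x_0$, such that
\[
\tilde v_x\le v_x\le v_{x_0}\quad(x\le x_0),\qquad\tilde v_x\ge v_x\ge v_{x_0}\quad(x\ge x_0).
\]
Let $\lambda$ be a supergradient of the concave function $\beta^r$ at $v_{x_0}$. Then $\beta^r(\tilde v_x)-\beta^r(v_x)\le\lambda(\tilde v_x-v_x)$ at every site. Hence $\cost(\tilde v)\le\cost(v)$.

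\emph{Step 3: choosing a rounding.} Let
\[
G_\pm(c)=\sum_{x\in\pm\frac12+2\Z}2p(x)\,G(c-x).
\]
By symmetry and regularity of $\xi$, the weights $2p(x)$ form a log-concave mass function on each of the two classes. By Lemma~\ref{lem:regular}, $G_\pm$ is the tail of a regular density; call its profile $\beta_\pm$. With $m_\pm=G_\pm(c_\pm)$, a saturated function has mass $\frac12(m_++m_-)$ and cost $\frac12(\beta_+^r(m_+)+\beta_-^r(m_-))$.

For fixed mass, the cost is concave in $m_+$, and $c_+-c_-$ is a continuous, strictly decreasing function of $m_+$ with range $\R$. So the minimum over $|c_+-c_-|\le1$ is attained at $c_+-c_-=\pm1$. These two cases are $\tilde g(x)=c-[x]$ for the two roundings, which proves \eqref{eq:cont}.
\end{proof}

\section{Merging Strata of Equal Size}

In this section $\xi$ is distributed as $\xi^{(k)}$. The variables $M_*$ and $M'_*$ are independent of $\xi$ and distributed as $h_A(k)$ and $h_A(k-1)$. By Lemma~\ref{lem:regular}, all chains that occur are regular.

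\subsection{Comparing the Two Roundings}

\begin{lemma}\label{lem:compare}
For $k\ge2$, we have $\beta_{\xi+M'_*}\ge\beta_{\xi+M_*}$.
\end{lemma}

\begin{proof}
Put $K=2k$. Let $\sU(z)$ and $\sV(z)$ be the polynomials with coefficients \eqref{eq:weights}, and set $\sP=\sU+z\sV$ and $\sQ=\sU+\sV$. The coefficients of $\sP$ and $\sQ$ are the weights of $M_*$ and $M_*'$, listed from the top. Let $f_i$, $e_i$ and $d_i$ be the coefficients of $z^i$ in $\sU\sP$, $\sV\sP$ and $\sU\sQ-\sV\sP$. Since $\sU\sQ+z\sV\sQ=\sP\sQ=\sU\sP+\sV\sP$, the two chains have the following weights, up to a common normalization:
\begin{equation}\label{eq:table}
\begin{array}{c|cc}
&K-\frac12-2i&K-\frac32-2i\\[2pt]\hline
\xi+M_*&f_i&e_i\\
\xi+M'_*&f_i-d_i&e_i+d_i
\end{array}
\end{equation}
The entries of the second row are the coefficients of $z\sV\sQ$ and $\sU\sQ$. We first show that $x_i:=kd_i/e_i$ satisfies
\begin{equation}\label{eq:mono}
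1=x_0\ge x_1\ge\dots\ge x_{k-1}\ge0 .
\end{equation}

\emph{Step 1: a recurrence.} From \eqref{eq:weights}, the derivatives satisfy $\sP'=k\sV$ and $z\sQ'=k\sU-\sV$. Differentiating $\sP^2$, $\sP\sQ$ and $\sQ^2$ and comparing coefficients gives
\begin{align*}
if_i&=(K-i)e_{i-1},\\
(K-i)f_i&=(i+1)e_i+kd_i,\\
(i+1)(f_i-d_i)&=(K-i+1)(e_{i-1}+d_{i-1}).
\end{align*}
The second identity shows that $x_i>-(i+1)$ and $kd_i/f_i=(K-i)x_i/(i+1+x_i)$. Define
\[
\phi_i(x):=\frac{(i+1)x}{i+1+x},
\]
which is increasing for $x>-(i+1)$. Dividing the third identity by the first yields
\begin{equation}\label{eq:rec}
(K-i)^2\phi_i(x_i)+i(K-i+1)x_{i-1}=K(k-i),\qquad1\le i\le k-1 .
\end{equation}

\emph{Step 2: barriers.} For $0\le i\le k$, define $b_i\ge0$ by $\phi_i(b_i)=(k-i)/(K-i)$. We prove by induction that
\[
b_{i+1}\le x_i\le b_i,\qquad0\le i\le k-1,
\]
which implies \eqref{eq:mono}. We have $d_0=1$ and $e_0=k$, so $x_0=b_0=1$. Also $b_1\le1$, because $\phi_1(1)=2/3$.

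Let $1\le i\le k-1$, and abbreviate $j=k-i\ge1$ and $m=K-i=i+2j$. Since $x_{i-1}\ge b_i\ge j/m$, equation \eqref{eq:rec} gives $m^2\phi_i(x_i)\le Kj-ij=mj$. Hence $x_i\le b_i$.

For the lower bound, first let $i\ge2$. With $y=(j+1)/(m+1)\le1/2$,
\[
x_{i-1}\le b_{i-1}=\frac y{1-y/i}\le\frac{2i}{2i-1}\,y .
\]
So $i(m+1)x_{i-1}\le(j+1)(i+\frac23)$, and \eqref{eq:rec} gives
\[
m^2\phi_i(x_i)\ge m(j-1)+\frac{4j-2}3\ge m(j-1)+j-\frac12\ge\frac{m^2(j-1)}{m-1}.
\]
The last step uses $(j-1)/(m-1)\le1/2$. Thus $\phi_i(x_i)\ge\phi_{i+1}(b_{i+1})\ge\phi_i(b_{i+1})$, so $x_i\ge b_{i+1}$.

For $i=1$, equation \eqref{eq:rec} reads $(K-1)^2\phi_1(x_1)=K(k-2)$. If $k=2$, then $x_1=0=b_2$. If $k\ge3$, then $x_1>0$ and
\[
\frac1{x_1}=\frac{K-2}{k-2}+\frac1{K(k-2)}-\frac12\le\frac{K-2}{k-2}-\frac13=\frac1{b_2}.
\]

\emph{Step 3: the profiles.} Write $G=G_{\xi+M_*}$ and $\tilde G=G_{\xi+M'_*}$. By \eqref{eq:table}, these functions agree at all even integers. At $u=K-1-2i$ with $0\le i\le k-1$, we have
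\[
G(u)=\tilde G(u-\theta(u)),\qquad\theta(u):=\frac{d_i}{e_i+d_i}=\frac{x_i}{k+x_i}\in[0,1].
\]
Extend $\theta$ constantly to the odd integers above $K-1$, by $\theta(-u)=-\theta(u)$ to the negative odd integers, and by zero to the even integers. Then $G(u)=\tilde G(u-\theta(u))$ for every integer $u$, and $\theta(u)\ge\theta(u-2)$ by \eqref{eq:mono}. Consequently,
\[
\beta_{\xi+M'_*}(G(u))\ge\tilde G(u-2-\theta(u))\ge\tilde G(u-2-\theta(u-2))=G(u-2).
\]
This is the desired inequality at the points $G(u)$, $u\in\Z\cap[-K,K]$. Between these points $\beta_{\xi+M_*}$ is linear and $\beta_{\xi+M'_*}$ is concave.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\eta$ and $\tilde\eta$ be regular chains with $\beta_{\tilde\eta}\ge\beta_\eta$. Let $\Lambda$ be independent of them, symmetric and lattice log-concave. Then $\beta_{\tilde\eta+\Lambda}\ge\beta_{\eta+\Lambda}$.
\end{lemma}

\begin{proof}
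Suppose $G_{\tilde\eta+\Lambda}(u)=G_{\eta+\Lambda}(v)\in(0,1)$. Let $\pi$ be the mass function of $\Lambda$. For $\lambda$ in its lattice, put $\Delta(\lambda)=G_{\tilde\eta}(u-\lambda)-G_\eta(v-\lambda)$, so that $\sum_\lambda\pi(\lambda)\Delta(\lambda)=0$.

Let $T$ be the set of $\lambda$ with $\Delta(\lambda)\ge0$ and $G_{\tilde\eta}(u-\lambda)>0$. Outside $T$ we have $\Delta\le0$. The assumption on the profiles shows that $\lambda\in T$ implies $\lambda+2\in T$. The set $T$ meets the support of $\pi$: otherwise $\Delta$ would vanish there, and then so would $G_{\tilde\eta}(u-\lambda)$.

Let $\lambda_0$ be the smallest point of $T$ in the support, and let $c=\pi(\lambda_0-2)/\pi(\lambda_0)$. By log-concavity, $(\pi(\lambda-2)-c\,\pi(\lambda))\Delta(\lambda)\ge0$ for every $\lambda$. Summing gives $\sum_\lambda\pi(\lambda-2)\Delta(\lambda)\ge0$, that is, $G_{\tilde\eta+\Lambda}(u-2)\ge G_{\eta+\Lambda}(v-2)$.
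\end{proof}

\subsection{Randomized Rounding}

\begin{lemma}\label{lem:merge}
Let $\eta$ be a regular chain, independent of $M_*$. If $k\ge2$, assume that $\eta$ is distributed as $\xi+\Lambda$ for an independent, symmetric, lattice log-concave $\Lambda$. Then $\xi^{(k)}\times\eta\preceq\eta+M_*$.
\end{lemma}

\begin{proof}
We first note that $\beta_{\eta+M'_*}\ge\beta_{\eta+M_*}$. For $k\ge2$, this follows from Lemmas~\ref{lem:compare} and~\ref{lem:transfer}. For $k=1$, we have $M'_*=0$, and concavity gives
\[
G_{\eta+M_*}(c-2)\le\E\,\beta_\eta\big(G_\eta(c-M_*)\big)\le\beta_\eta\big(G_{\eta+M_*}(c)\big).
\]
Write $G=G_{\eta+M_*}$, and let $[-\ell,\ell]$ be the interval on which it is strictly decreasing. Together with Lemma~\ref{lem:iso}, the comparison of profiles shows that every nonempty up-set $A$ of $\xi^{(k)}\times\eta$ satisfies
\begin{equation}\label{eq:iso}
\mu(A)=G(u)\quad\Longrightarrow\quad\mu(A^{(r)})\ge G(u-2r).
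\end{equation}

Now let $\cF\subseteq\xi^{(k)}\times\eta\times\cR$ be $t$-intersecting. Since $\iota$ is monotone on chains, we may assume that all sections $\cF_\rho$ are up-sets. For each nonempty section, define $u_\rho\in[-\ell,\ell)$ by $G(u_\rho)=\mu(\cF_\rho)$. Suppose that two sections are nonempty and $r:=t-1-\iota(\rho,\rho')\ge0$. Then \eqref{eq:disjoint} and \eqref{eq:iso} give $G(u_\rho-2r)\le G(-u_{\rho'})<1$, and hence
\begin{equation}\label{eq:sum}
u_\rho+u_{\rho'}\ge2r.
\end{equation}

Draw one uniform variable $\Theta\in(0,1)$. For real $u$, let $\langle u\rangle$ be the nearest even integer if its distance from $u$ is less than $\Theta$, and the nearest odd integer otherwise. This is an unbiased rounding to $\lfloor u\rfloor$ or $\lceil u\rceil$. For each $\Theta$ it is nondecreasing and satisfies $\langle-u\rangle=-\langle u\rangle$ and $\langle u+2\rangle=\langle u\rangle+2$. It therefore preserves \eqref{eq:sum}.

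In $(\eta+M_*)\times\cR$, consider
\[
\cF':=\{(y,\rho)\colon\cF_\rho\ne\emptyset,\ y>\langle u_\rho\rangle\}.
\]
For two members with $r\ge0$ as above, we have $y+y'\ge2r+1$, so $\iota(y,y')\ge r+1$. Thus $\cF'$ is $t$-intersecting. Since $G$ is linear between integers, the expected probability of $\cF'$ equals the probability of $\cF$. Some value of $\Theta$ therefore gives a family at least as large as $\cF$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:final}

Group the strata by size, and add the pairs to one of the groups. This gives $C$ groups, each containing one element $j_c$ of $I_0$. By Lemma~\ref{lem:stratum}, we may replace every stratum by its chain. Within group $c$, start from the chain of stratum $j_c$. Use Lemma~\ref{lem:merge} to absorb first the other strata of the same size, and then any pairs. We obtain
\begin{equation}\label{eq:reduced}
\kappa_t\le\kappa_t(\eta_1\times\dots\times\eta_C),\qquad
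\eta_c:=\frac{M_{j_c}+M'_{j_c}}2+\sum_{j\text{ in group }c,\ j\ne j_c}M_j .
\end{equation}
The two roundings of $\eta_c$ arise by replacing the first term with $M_{j_c}$ or with $M'_{j_c}$. For any chain $\eta$, the event $\{\eta>t-1\}$ is the event that the rounding of $\eta$ with the parity of $t$ is at least $t$.

\begin{proof}[Proof of part (i)]
Each event $\{M^I\ge t\}$ is $t$-intersecting, as in the proof of Theorem~\ref{thm:tail}. This gives the lower bound.

If $C=1$, every point $x$ of a $t$-intersecting subset of $\eta_1$ satisfies $\lceil x\rceil\ge t$. So the subset has probability at most $\PR(\eta_1>t-1)$, which is the stated value.

If $C=2$, let $A$ be a nonempty $t$-intersecting subset of $\eta_1\times\eta_2$. We may assume that it is an up-set. By \eqref{eq:disjoint}, $\mu(A^{(t-1)})\le1-\mu(A)$, and in particular $\mu(A)\le1/2$. Lemma~\ref{lem:iso} provides a rounding and a number $c$ such that $G=G_{[\eta_1]+\eta_2}$ satisfies
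\[
\mu(A)=G(c),\qquad G(c-2t+2)\le1-G(c)=G(-c)\in(0,1).
\]
Hence $c\ge t-1$, and $\mu(A)\le\PR([\eta_1]+\eta_2>t-1)$. This equals $\PR(M^I\ge t)$ for some $I\subseteq I_0$ with $|I|\equiv n/2-t$ modulo $2$.
\end{proof}

\begin{proof}[Proof of part (ii)]
In stratum $j$, couple unit $i\le k_j$ with unit $i+k_j$. Condition on which couples are discordant, that is, receive different treatments, and let $N$ be their total number. The signs of the first units of the discordant couples are then independent and fair. In each stratum, exactly half of the concordant couples are treated, chosen uniformly and independently of those signs. Thus $M_j$ is the sum of the fair signs in stratum $j$. In particular, $M$ is conditionally distributed as $W_N$, and $N\equiv n/2$ modulo $2$.

Now consider $M'_{j_c}=M_{j_c}-\eps_{j_c,k_{j_c}}$. If the last couple of stratum $j_c$ is discordant, this sum omits one of the fair signs. If it is concordant, the sum contains one further independent fair sign. So, conditionally, $(\eta_1,\dots,\eta_C)$ is a function of at most $N+C$ independent fair signs, and both roundings of $\eta_c$ are sums of subsets of the signs of group $c$.

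For two sign vectors, $\iota(\eta_c,\eta_c')$ is the largest of $0$, the average of the two even roundings, and the average of the two odd roundings. It is therefore at most the number of signs of group $c$ that equal $+1$ in both vectors. Consequently, a $t$-intersecting subset of $\eta_1\times\dots\times\eta_C$ pulls back to a $t$-intersecting family of subsets of $[N+C]$, after adding unused signs if necessary. By Theorem~\ref{thm:katona}, its conditional probability is at most $\PR(W_{N+C'}\ge t\mid N)$. Averaging and using \eqref{eq:reduced} gives $\kappa_t\le\PR(M+W_{C'}\ge t)$.
\end{proof}

\end{document}
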